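# Structure-agnostic Necessity and Optimality of Sample Splitting for Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust learning combines an orthogonal score with sample splitting. Structure-agnostic lower bounds show that the score cannot be improved, but they treat the nuisance estimates as independent of the data, and so take splitting for granted. We determine how much splitting is needed. Suppose that a black-box learner has root-mean-squared error $\varepsilon$ and may be refitted on every subsample that omits at most $r$ of the $n$ records. The minimax error for the average treatment effect is then of order $n^{-1/2}+\varepsilon^2+\varepsilon/\sqrt{r+1}$. Without splitting, no estimator improves on the plug-in rate, and leave-one-out refits do not help. Cross-fitting is optimal at every fold size, and efficiency requires holding out many more than $n\varepsilon^2$ records at once. If the analyst may also alter records, the last term becomes $\varepsilon/(r+1)$, which an accelerated bootstrap attains. We also give sharp rates for unequal nuisance errors, for the entropy, information and stability conditions used in place of splitting, and for all smooth nonlinear functionals of a finite conditional distribution.

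## 1 Introduction

The standard way to estimate a treatment effect with machine learning has two ingredients. The first is the doubly robust score (Robins et al., 1994). The second is sample splitting, which keeps the records used to evaluate the score apart from those used to train the learners (Schick, 1986; Chernozhukov et al., 2018). The first ingredient now has a minimax theory. This paper develops one for the second.

We observe $n$ independent records $Z_i=(X_i,D_i,Y_i)$ with covariates $X$, a binary treatment $D$ and an outcome $Y$. The nuisance functions are $m_0(x)=\mathbb E[D\mid X=x]$ and $g_0(d,x)=\mathbb E[Y\mid D=d,X=x]$. Under ignorability, consistency and overlap, the average treatment effect (ATE) and the average effect on the treated (ATT) are

$$\theta^{\rm ATE}=\mathbb E[g_0(1,X)-g_0(0,X)],\qquad \theta^{\rm ATT}=\frac{\mathbb E[Y]-\mathbb E[g_0(0,X)]}{\mathbb E[D]}.\tag{1}$$

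Jin and Syrgkanis (2024) studied these parameters in the structure-agnostic framework of Balakrishnan et al. (2023). Given fixed nuisance estimates with $L^2$ errors $\varepsilon_m$ and $\varepsilon_g$, they proved that the best possible error is $n^{-1/2}+\varepsilon_m\varepsilon_g$. Because the estimates are fixed, the sample has already been split when their analysis begins.

What is known about splitting concerns particular estimators. Chernozhukov et al. (2018) give an overfitted learner on which the unsplit orthogonal estimator fails. Newey and Robins (2018) and McGrath and Mukherjee (2022) compare splitting schemes for series learners. Splitting can be dropped under entropy conditions or stability (Chen et al., 2022). For some regular learners, the jackknife and leave-one-out fitting work well (Cattaneo et al., 2019; Velez, 2024). These results leave open whether a better estimator could make splitting unnecessary for all accurate learners.

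We let the analyst refit the learner on all subsamples that omit at most $r$ records and combine the fits in any way. The minimax error turns out to be

$$n^{-1/2}+\varepsilon_m\varepsilon_g+\min\Big\{\varepsilon_m,\ \varepsilon_g,\ \frac{\varepsilon_m+\varepsilon_g}{\sqrt{r+1}}\Big\}.\tag{2}$$

This has three consequences.

- **Splitting is necessary.** For bounded $r$, the error is first order. This covers a pretrained model that has seen the study data, leave-one-out cross-fitting, and the jackknife of any fixed order.
- **Cross-fitting is optimal.** When $\varepsilon_m\asymp\varepsilon_g$, the $K$-fold doubly robust estimator is minimax among all procedures whose training subsamples are at least as large as its own. This holds for every $K$.
- **The required holdout size has a sharp threshold.** Efficiency requires $r\gg n(\varepsilon_m^2+\varepsilon_g^2)$. With the product condition, this is also sufficient.

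We then allow refits on fabricated data within $r$ edits of the sample. The gain is exactly quadratic. At the familiar accuracy $n^{-1/4}$, root-$n$ estimation requires deleting order $n^{1/2}$ records at once, but relabeling only order $n^{1/4}$.

Later structure-agnostic work does not address these questions. Bonvini et al. (2024), Jin et al. (2025), Jin and Syrgkanis (2025) and Liu et al. (2026) keep the estimates independent of the data. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) give function classes to an analyst who may split freely. In the theory of cross-validation, unstable learners are known to defeat the leave-one-out estimate (Kearns and Ron, 1999), and the $K$-fold estimate can be as poor as a single holdout (Blum et al., 1999; Nachum et al., 2025). Our lower bounds apply to every function of the data and the refits.

### 1.1 Technical contributions

The lower bounds have two steps. First, we construct two populations whose effects differ by order $\tau$, but which look identical after each sampled prediction is moved by at most $\tau$. The move depends on that record's treatment and outcome. The population perturbation is linear in the joint probabilities, as in Jin and Syrgkanis (2024).

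The second step is the main difficulty. The move must persist when the record is held out, although the learner then cannot see it. We add to the predictions a Gaussian polynomial of degree about $n/r$ in the other records. It has the form of the local field in a $p$-spin model (Derrida, 1980). A single shift of its coefficients produces the required moves at all records and in all refits. If the added noise has size $\varepsilon$, this shift has norm only $O(\tau\sqrt{r+1}/\varepsilon)$.

To handle fabricated records we mix several degrees, placed at squares as in the dual polynomial of Špalek (2008). The matching estimator combines bootstrap iteration (Hall and Martin, 1988) with Chebyshev acceleration (Nemirovsky, 1992). Its analysis must allow a resampling law that is both inaccurate and data dependent.

### 1.2 Notation

We write $\mathbb P_n$ for the average over the sample and $\mathbb P_T$ for the average over an index set $T$. The probability simplex on a finite set $\mathcal W$ is $\Delta(\mathcal W)$. For numbers $x_l$, put $x_A=\prod_{l\in A}x_l$. Constants in $\lesssim$ and $\asymp$ depend only on the overlap constant $c$ and the level $\gamma$ defined below. The symbol $c_\gamma$ denotes a sufficiently small constant of this kind.

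## 2 Structure-agnostic estimation with a refittable learner

Covariates lie in a unit cube and $Y$ is binary. Fix $c\in(0,1/8]$ and assume $c\le m_0\le1-c$. Throughout, $0\le r\le n/2$ and $n^{-1/2}\le\varepsilon_m,\varepsilon_g\le1$.

A *learner* $\mathcal A$ maps a list of records and a random seed to functions $\hat m\in[c,1-c]$ and $\hat g\in[0,1]$. The seed is drawn once, independently of the data. The analyst sees the fitted functions, but not the seed or the code. An *instance* consists of a distribution and a learner that satisfy the following condition.

**Assumption 1.** For each $N\in\{n-r,\dots,n\}$, the fit $(\hat m,\hat g)=\mathcal A(Z_1,\dots,Z_N)$ satisfies, for $1\le i\le N+1$ and $d\in\{0,1\}$,

$$\mathbb E\,(\hat m-m_0)^2(X_i)\le\varepsilon_m^2,\qquad \mathbb E\,(\hat g-g_0)^2(d,X_i)\le\varepsilon_g^2 .$$

The case $i=N+1$ is the usual accuracy at a fresh point. We also grant accuracy at the training points, so the lower bounds do not come from learners that interpolate.

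Let $S$ be the sample and let $S_{-T}$ be the sample without the records in $T$. We consider two classes of possibly randomized procedures.

- An *$r$-subsample procedure* is any function of $S$ and of the fits $\mathcal A(S_{-T})$ for all $|T|\le r$.
- An *$r$-edit procedure* may use $\mathcal A(S')$ for every list $S'$ obtained from $S$ by at most $r$ deletions, insertions or replacements.

The number of fits is unlimited, and different fits may omit or alter different records.

## 3 Main results

Fix $\gamma\in(0,1/2)$. The risk of a procedure is the supremum, over instances, of the $(1-\gamma)$-quantile of $|\hat\theta-\theta|$. Let $\mathfrak M^{\rm sub}_{n,r}$ and $\mathfrak M^{\rm edit}_{n,r}$ be the minimax risks of the two classes.

**Theorem 1.** *For both the ATE and the ATT,*

$$\mathfrak M^{\rm sub}_{n,r}\asymp n^{-1/2}+\varepsilon_m\varepsilon_g+\min\Big\{\varepsilon_m,\ \varepsilon_g,\ \frac{\varepsilon_m+\varepsilon_g}{\sqrt{r+1}}\Big\}.$$

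*The rate is attained by the best of the plug-in estimator, inverse propensity weighting, and doubly robust cross-fitting with $\lceil n/r\rceil$ folds. If $\hat m$ is known not to depend on the outcomes, the result holds with $\varepsilon_g$ in place of $\varepsilon_m+\varepsilon_g$.*

**Remark 1.** In the hard instances, $X$ is uniform, the learner ignores the order of the records, and its errors are sub-Gaussian. Its prediction at $X_i$ never depends on record $i$. Removing own-observation bias therefore does not remove the need for splitting.

**Remark 2.** Two fits achieve the same rate as the $\lceil n/r\rceil$ fits of cross-fitting. Let $\psi$ be the doubly robust score and let $T$ be a uniformly random set of $r$ indices. The estimator is

$$\mathbb P_n\psi(\cdot\,;\mathcal A(S))-\mathbb P_T\big[\psi(\cdot\,;\mathcal A(S))-\psi(\cdot\,;\mathcal A(S_{-T}))\big].\tag{3}$$

It is a difference estimator in the sense of survey sampling, and is related to the corrected cross-validation of Burman (1989).

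Call a sequence of ATE estimators *efficient* if $\hat\theta=\mathbb P_n\psi(\cdot\,;m_0,g_0)+o_P(n^{-1/2})$ uniformly over instances.

**Corollary 1.** *Let $\varepsilon_m,\varepsilon_g\to0$. Efficient $r$-subsample procedures exist if and only if*

$$\sqrt n\,\varepsilon_m\varepsilon_g\to0\qquad\text{and}\qquad\frac{r+1}{n(\varepsilon_m^2+\varepsilon_g^2)}\to\infty .$$

Next we allow the analyst to fabricate training records.

**Theorem 2.** *Let $\varepsilon_m=\varepsilon_g=\varepsilon$. Restrict to instances in which $c\le g_0\le1-c$ and the errors in Assumption 1 have fourth moments at most $\varepsilon^4$. For the ATE,*

$$\mathfrak M^{\rm edit}_{n,r}\asymp n^{-1/2}+\varepsilon^2+\frac{\varepsilon}{r+1}.$$

The hard instances for Theorem 1 meet these restrictions. The improvement is therefore due to the edits alone.

The third result concerns the conditions usually imposed in place of splitting. We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information.

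**Theorem 3.** *Let $r=0$ and $(\hat m,\hat g)=\mathcal A(S)$. Under each of the following restrictions, the minimax risk for the ATE is of order $n^{-1/2}+\varepsilon_m\varepsilon_g+\min\{\varepsilon_m,\varepsilon_g,\Gamma\}$.*

*(a) Information. If $I(\hat g;D_{1:n}\mid X_{1:n})\le I_g$ and $I(\hat m;Y_{1:n}\mid X_{1:n},D_{1:n})\le I_m$, then $\Gamma=\varepsilon_g\sqrt{I_g/n}+\varepsilon_m\sqrt{I_m/n}$.*

*(b) Entropy. If, given the seed, $\hat g$ and $\hat m$ range over at most $e^{I_g}$ and $e^{I_m}$ functions, then $\Gamma$ is as in (a).*

*(c) Stability. If replacing one record changes $\hat m$ and $\hat g$ by at most $\beta$ in supremum norm, then $\Gamma=\beta$.*

*(d) Least squares. If $\hat m$, $\hat g(0,\cdot)$ and $\hat g(1,\cdot)$ are separate exact least-squares fits over unknown convex classes containing the true functions, then $\Gamma=\infty$.*

Thus the empirical process term in the usual error decomposition is unavoidable for every estimator. Part (d) shows that the obstruction already arises for well-specified convex regression.

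The last result extends Theorem 1 beyond treatment effects. Suppose that a record is $(X,W)$, with $W$ in a finite set $\mathcal W$. Let $\mathcal C$ be a compact convex subset of the relative interior of $\Delta(\mathcal W)$. Assume that the law $p(X)$ of $W$ given $X$ lies in $\mathcal C$. The learner returns a $\mathcal C$-valued estimate with Euclidean error $\varepsilon\in[n^{-1/2},1]$, in the sense of Assumption 1.

**Theorem 4.** *Let $\varphi$ have a Lipschitz gradient and not be affine on $\mathcal C$. For $\theta=\mathbb E\varphi(p(X))$,*

$$\mathfrak M^{\rm sub}_{n,r}\asymp n^{-1/2}+\varepsilon^2+\frac{\varepsilon}{\sqrt{r+1}},$$

*with constants depending on $\varphi$, $\mathcal C$ and $\gamma$.*

Examples include the expected conditional covariance, conditional mutual information and average log-odds contrasts.

## 4 Proof of Theorem 1

This section proves the lower bound. The upper bound and Corollary 1 are proved in Appendix A.

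### 4.1 Preliminaries

A *world* is a random instance together with its sample and seed. We use the coupling form of the method of two fuzzy hypotheses.

**Lemma 1.** *Suppose that two worlds can be coupled so that, with probability greater than $2\gamma$, all inputs to the procedure coincide and the two parameters differ by at least $2t$. Then the minimax risk is at least $t$.*

*Proof.* Give the procedure the same randomization in both worlds. On the stated event it errs by at least $t$ in one of them. So in one world, and hence for some instance, it errs by at least $t$ with probability greater than $\gamma$. ∎

Put $\eta=(1-2\gamma)/8$. Each coupling below fails with probability at most $4\eta$, so Lemma 1 applies.

Let $\mathcal I$ be a compact interval of length at most one and let $\mathcal W$ be a finite set of *labels*. For $0<\tau<1$, call measurable maps $p^0,p^1:\mathcal I^2\to\Delta(\mathcal W)$ a *$\tau$-pair* if, for some $\lambda>0$ and all $w$ and $v$,

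$$p^0_w\ge\lambda,\qquad|p^1_w-p^0_w|\le\lambda\tau,\qquad\int_{\mathcal I}(p^1_w-p^0_w)(v,u)\,du=0 .$$

Let $\Pi^k$ be the law of $(v,u,W)$ when $(v,u)$ is uniform on $\mathcal I^2$ and $W\sim p^k(v,u)$.

**Lemma 2.** *For a $\tau$-pair there are increasing bijections $T_{v,w}$ of $\mathcal I$ with $|T_{v,w}(u)-u|\le\tau$ such that $(v,u,w)\mapsto(v,T_{v,w}(u),w)$ maps $\Pi^1$ to $\Pi^0$.*

*Proof.* Let $G_k(u)=\int_{\min\mathcal I}^up^k_w(v,u')\,du'$. These functions are continuous and strictly increasing, and they have the same range. Put $T_{v,w}=G_0^{-1}\circ G_1$. It transports one density to the other, and

$$\lambda|T_{v,w}(u)-u|\le|G_0(T_{v,w}(u))-G_0(u)|=|G_1(u)-G_0(u)|\le\lambda\tau.\qquad∎$$

### 4.2 Partitioning the covariate space

Let $X$ be uniform and divide the cube into $M$ cells of equal volume. Give the cells independent uniform *types* $(v_j,u_j)\in\mathcal I^2$. In world $k$, a record in cell $j$ has a label drawn from $p^k(v_j,u_j)$. The types belong to the instance, so the learner may depend on them.

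For bounded $\varphi$, the parameter $\mathbb E\varphi(p(X))$ is an average over the cells. As $M\to\infty$, it converges in probability to $\bar\theta^k=\mathbb E\varphi(p^k(v,u))$. We call $|\bar\theta^1-\bar\theta^0|$ the *gap*.

To couple the worlds, use the same covariates in both. Let $\mathcal E$ be the event that they fall in $n$ distinct cells, so that $\mathbb P(\mathcal E^c)\le n^2/M$. On $\mathcal E$, let $\mathcal O$ be the set of occupied cells and let $W_j$ be the label in cell $j\in\mathcal O$. Draw world 1. Give world 0 the same labels, the same $v_j$, and

$$u^0_j=u^1_j+\delta_j,\qquad\delta_j=\begin{cases}T_{v_j,W_j}(u^1_j)-u^1_j,&j\in\mathcal O,\\0,&j\notin\mathcal O.\end{cases}\tag{4}$$

Given the covariates, the cells are independent, so Lemma 2 shows that world 0 has the correct law. Off $\mathcal E$, use any coupling. Take $M$ so large that, outside probability $2\eta$, the event $\mathcal E$ holds and the two parameters differ by at least half the gap.

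For the ATE we use the labels $0$, $10$ and $11$. They denote a control record, a treated record with $Y=0$, and a treated record with $Y=1$. Control outcomes are fair coins shared by the worlds, and $\hat g(0,\cdot)=g_0(0,\cdot)=1/2$. We write $m=p_{10}+p_{11}$ and $g=p_{11}/m$.

The first two terms of (2) follow from the constant learner $\hat m=\hat g=1/2$, for which refitting is useless. The term $n^{-1/2}$ is the two-point bound for $m=1/2$ and $g\in\{1/2,\,1/2+c_\gamma n^{-1/2}\}$. For the product term we use the perturbation of Jin and Syrgkanis (2024). Take $\mathcal I=[0,1]$, $\zeta=\operatorname{sign}(u-1/2)$, $\alpha=\varepsilon_m/4$ and $\alpha'=\varepsilon_g/4$. Let $m=g=1/2$ under $p^0$, and under $p^1$ let

$$m=\frac{1+\alpha\zeta}2,\qquad g=\frac12-\frac{\alpha'\zeta}{2(1+\alpha\zeta)}.$$

Both $m$ and $mg$ are affine in $\zeta$, and this is a $\frac12$-pair with $\lambda=1/4$. Assumption 1 holds, and the gap is $\alpha\alpha'/(2(1-\alpha^2))\ge\varepsilon_m\varepsilon_g/32$.

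### 4.3 Core part of the lower bound construction

We now build a learner that hides the displacements $\delta_j$ from every refit.

**Proposition 1.** *Fix a $\tau$-pair and let $\sigma\ge\tau\sqrt{r+1}/\eta$. In each world there are functions $F_j(S')$ of the types, a seed and a list $S'$ with the following properties.*

1. *Given the types and $S'$, each $F_j(S')$ is a centered Gaussian variable with variance at most $\sigma^2$.*
2. *On $\mathcal E$, the seeds can be coupled so that, with probability at least $1-\eta$,*
$$u_j^0+F_j^0(S_{-T})=u_j^1+F_j^1(S_{-T})\qquad\text{for all }j\text{ and all }|T|\le r .$$

*Proof.* For each cell $j$ and label $w$, let $\xi_j(w)$ be the complex number of modulus one with nonnegative imaginary part and

$$\tau\operatorname{Re}\xi_j(w)=\begin{cases}T_{v_j,w}(u_j)-u_j&\text{in world 1},\\u_j-T_{v_j,w}^{-1}(u_j)&\text{in world 0}.\end{cases}$$

It exists by Lemma 2. For $j\in\mathcal O$, (4) shows that $\xi_j(W_j)$ is the same in both worlds and has real part $\delta_j/\tau$.

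Let $s=\lfloor(n-1)/(2r+2)\rfloor$. The seed is an array $(J_B)$ indexed by the sets $B$ of $s+1$ cells. The real and imaginary parts of its entries are independent standard Gaussians.

Given $S'$, define the *state* of a nonempty cell as the largest label in it, in a fixed order. Write $\xi_l$ for $\xi_l(\cdot)$ evaluated at the state of cell $l$. Let $O_j$ be the set of nonempty cells other than $j$. Put $F_j=0$ if $|O_j|<n-r-1$, and otherwise put

$$F_j(S')=\sigma\binom{n-r-1}{s}^{1/2}\binom{|O_j|}{s}^{-1}\operatorname{Re}\sum_{A\subseteq O_j,\ |A|=s}J_{A\cup\{j\}}\,\overline{\xi_A}.\tag{5}$$

The real parts of the summands are independent standard Gaussians. The variance is therefore $\sigma^2\binom{n-r-1}{s}/\binom{|O_j|}{s}\le\sigma^2$, which proves the first claim.

Now condition on the types and samples of both worlds, on $\mathcal E$. Consider the shift

$$J_B\mapsto J_B+\kappa\,\xi_B\quad\text{for }B\subseteq\mathcal O,\qquad\kappa=\frac\tau\sigma\binom{n-r-1}{s}^{-1/2}.$$

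Let $S'=S_{-T}$ with $|T|\le r$, so that $O_j\subseteq\mathcal O$ and $|O_j|\ge n-r-1$. If $j\notin\mathcal O$, no coefficient in (5) moves. If $j\in\mathcal O$, every summand increases by

$$\kappa\,\xi_{A\cup\{j\}}\overline{\xi_A}=\kappa\,\xi_j(W_j).$$

This holds whether or not the record in cell $j$ was omitted. In all cases $F_j(S')$ increases by exactly $\delta_j$.

It remains to bound the size of the shift. A uniform $s$-subset of $n-1$ points avoids $r$ given points with probability at least $1-rs/(n-1)\ge1/2$. Also $s+1\ge n/(2r+2)$. The squared norm of the shift is thus

$$\kappa^2\binom n{s+1}=\frac{\tau^2}{\sigma^2}\cdot\frac n{s+1}\cdot\frac{\binom{n-1}s}{\binom{n-r-1}s}\le\frac{4(r+1)\tau^2}{\sigma^2}\le4\eta^2 .$$

A standard Gaussian vector and its translate by $h$ are within total variation distance $\|h\|/2$. We can therefore couple the seeds so that $J^1$ is the shifted $J^0$ with probability at least $1-\eta$. Each seed remains conditionally standard Gaussian, and so is independent of its own world's types and sample. When the coupling succeeds, $F_j^1=F_j^0+\delta_j$. The second claim follows from (4). ∎

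We apply the proposition to a perturbation that either nuisance learner can hide. For $(a,b)\in[1/4,3/4]^2$, put $h=(a-\frac12)(b-\frac12)$ and, for $k\in\{0,1\}$,

$$(p^k_0,\ p^k_{10},\ p^k_{11})=\big(1-a-k\tau h,\ \ a(1-b)+k\tau h,\ \ ab\big).\tag{6}$$

We have $|h|\le1/16$ and $p^0_w\ge1/16$, and $h$ integrates to zero in each variable. So (6) is a $\tau$-pair for both $(v,u)=(a,b)$ and $(v,u)=(b,a)$.

In world 0 the nuisance values are $(m,g)=(a,b)$. In world 1 they are $m=a+\tau h$ and $g=ab/m$, so $|m-a|\le\tau/16$ and $|g-b|\le\tau/4$. Moreover,

$$g-b=-\tau\frac{bh}a+\tau^2\frac{bh^2}{am}\ge-\tau\frac{bh}a .$$

Since $\mathbb E[b(b-\frac12)]=1/48$ and $\mathbb E[(a-\frac12)/a]=1-\log3$, we obtain

$$\bar\theta^1-\bar\theta^0\ge\frac{(\log3-1)\,\tau}{48}\ge\frac\tau{500}.\tag{7}$$

### 4.4 Case 1: $\varepsilon_g\ge\varepsilon_m$

Take $(v,u)=(a,b)$, $\sigma=\varepsilon_g/2$ and $\tau=\frac\eta2\min\{\varepsilon_m,\varepsilon_g/\sqrt{r+1}\}$. On cell $j$ the learner returns $\hat m=a_j$ and $\hat g(1,\cdot)=b_j+F_j(S')$, clipped to $[0,1]$.

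Its root-mean-squared errors at every point are at most $\tau\le\varepsilon_m$ and $\tau+\sigma\le\varepsilon_g$, conditionally on any list. Assumption 1 therefore holds. By Proposition 1, the samples and all permitted fits coincide in the two worlds outside the allowed failure probability. Lemma 1 and (7) give

$$\mathfrak M^{\rm sub}_{n,r}\gtrsim\min\{\varepsilon_m,\ \varepsilon_g/\sqrt{r+1}\}.$$

This construction is valid for any ordering of the errors, and its $\hat m$ ignores the data. It therefore also proves the lower bound in the last sentence of Theorem 1.

### 4.5 Case 2: $\varepsilon_m>\varepsilon_g$

Take $(v,u)=(b,a)$, $\sigma=\varepsilon_m/2$ and $\tau=\frac\eta2\min\{\varepsilon_g,\varepsilon_m/\sqrt{r+1}\}$. The learner returns $\hat g(1,\cdot)=b_j$ and $\hat m=a_j+F_j(S')$, clipped to $[1/8,7/8]$. The same argument gives a lower bound of order $\tau$. Together the two cases prove the lower bound for the ATE.

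For the ATT, exchange the two arms in all the constructions. The mean label law is the same in both worlds of a $\tau$-pair, so $\mathbb E[Y]$ and $\mathbb E[D]$ have the same limits as $M\to\infty$. By (1), the gap in $\mathbb E[g_0(0,X)]$ gives a gap at least as large in the ATT. The two-point bound is unchanged. ∎

## 5 Conclusion

Accuracy guarantees alone yield a product rate only if enough records are withheld from, or altered in, some training run. For subsampling the efficiency threshold is $n\varepsilon^2$ records, so cross-fitting with a fixed number of folds is safely above it and leave-one-out fitting is not. Methods below the threshold must use some other property of the learner. Theorem 3 gives the exact value of the usual ones.

These are worst-case statements. The hard learners in Theorems 1 and 2 are not computationally efficient, and the estimator in Theorem 2 uses $n^{O(r)}$ fits. We leave open whether polynomially many fits can attain its rate, and what the edit rate is for unequal nuisance errors.

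## References

- Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Blum, A., Kalai, A. and Langford, J. (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*.
- Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.
- Burman, P. (1989). A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods. *Biometrika* 76.
- Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies* 86.
- Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. *NeurIPS*.
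- Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.
- Derrida, B. (1980). Random-energy model: limit of a family of disordered models. *Physical Review Letters* 45.
- Feldman, V. and Vondrák, J. (2018). Generalization bounds for uniformly stable algorithms. *NeurIPS*.
- Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
- Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* 75.
- Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Transactions on Information Theory* 56.
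- Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
- Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
- Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv preprint; *COLT* 2025.
- Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
- Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation* 11.
- Liu, L., Mukherjee, R. and Robins, J. M. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.
- McGrath, S. and Mukherjee, R. (2022). Nuisance function tuning and sample splitting for optimal doubly robust estimation. arXiv:2212.14857.
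- Nachum, I., Urbanke, R. and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv preprint.
- Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. *Journal of Complexity* 8.
- Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.
- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics* 14.
- Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.
- Velez, A. (2024). On the asymptotic properties of debiased machine learning estimators. arXiv:2411.01864.

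## A Upper bounds for doubly robust learning

### A.1 The upper bound in Theorem 1

By (1) and the symmetry between the arms, it suffices to estimate $\mathbb E g_0(1,X)$. We drop the arm from the notation and use

$$\psi(Z;m,g)=g(X)+\frac{D\,(Y-g(X))}{m(X)}.$$

The ATE score is the difference of this score and its control analogue. Write $\psi_0=\psi(\cdot\,;m_0,g_0)$. Direct expansion gives

$$\psi(\cdot\,;m,g)-\psi_0=\underbrace{\Big(1-\frac D{m_0}\Big)(g-g_0)}_{L_g}+\underbrace{D(Y-g_0)\Big(\frac1m-\frac1{m_0}\Big)}_{L_m}+\underbrace{D\Big(\frac1{m_0}-\frac1m\Big)(g-g_0)}_{B}.\tag{8}$$

Put $L=L_g+L_m$. For every fit used below and every record, Assumption 1 and Cauchy–Schwarz give $\mathbb E|B|\lesssim\varepsilon_m\varepsilon_g$ and $\mathbb EL^2\lesssim\varepsilon_m^2+\varepsilon_g^2$. For fixed $(m,g)$, we have $\mathbb E[L\mid X]=0$.

The estimators $\mathbb P_n\hat g$ and $\mathbb P_n(DY/\hat m)$ have mean absolute errors $O(n^{-1/2}+\varepsilon_g)$ and $O(n^{-1/2}+\varepsilon_m)$. This settles $r=0$.

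For $r\ge1$, take $K=\lceil n/r\rceil$ folds $T_1,\dots,T_K$ of size at most $r$, and evaluate $\psi$ on $T_k$ with the fit $\mathcal A(S_{-T_k})$. Given that fit, the values of $L$ on $T_k$ are independent and centered. Since $n^{-1}\sum_k|T_k|^{1/2}\le\sqrt{K/n}\le\sqrt{2/r}$,

$$\mathbb E|\hat\theta-\mathbb P_n\psi_0|\lesssim\varepsilon_m\varepsilon_g+\frac{\varepsilon_m+\varepsilon_g}{\sqrt r}.\tag{9}$$

The error of $\mathbb P_n\psi_0$ is of order $n^{-1/2}$, and Markov's inequality gives the quantile bound.

If $\hat m$ ignores the outcomes, use its full-sample fit in every fold. Given the covariates, treatments and seed, the values of $L_m$ are then independent and centered. They contribute $O(\varepsilon_m/\sqrt n)$, which proves the last sentence of the theorem.

For (3), let $\hat L$ and $\tilde L$ correspond to $\mathcal A(S)$ and $\mathcal A(S_{-T})$. The estimator equals

$$\mathbb P_n\psi_0+(\mathbb P_n-\mathbb P_T)\hat L+\mathbb P_T\tilde L$$

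plus three averages of terms $\pm B$. Given the sample and seed, the middle term is centered with variance at most $\mathbb P_n\hat L^2/r$. The last term is bounded as a single fold was. Thus (9) holds for (3) too. ∎

### A.2 Proof of Corollary 1

Sufficiency follows from (9). For necessity, take the product construction in Section 4.2 or either construction in Sections 4.4 and 4.5. On $\mathcal E$, the two oracle averages $\mathbb P_n\psi_0$ differ by an average of $n$ independent terms with mean $\bar\theta^1-\bar\theta^0$. Each term is $O(\varepsilon_m+\varepsilon_g)=o(1)$, because the records agree and the true nuisance values are that close. The oracle averages therefore differ by $\bar\theta^1-\bar\theta^0+o_P(n^{-1/2})$.

The procedure returns the same value in both worlds with probability bounded away from zero. Efficiency thus forces each gap to be $o(n^{-1/2})$. Since $\varepsilon_m,\varepsilon_g\ge n^{-1/2}$, this gives both conditions. ∎

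## B Proof of Theorem 2

### B.1 The lower bound

Section 4.2 gives the terms $n^{-1/2}+\varepsilon^2$. Put $R=2r+1$. We may assume $n\ge8R^2$, since otherwise $\varepsilon/(r+1)\lesssim n^{-1/2}$.

**The populations.** Use the four labels $w=(D,Y)$, and let the cell type $u$ be uniform on $\mathbb R/2\pi\mathbb Z$. Put $x_1=\frac1{16}\cos u$, $x_2=\frac1{16}\sin u$ and

$$p^0_{11}=\tfrac38+x_1,\qquad p^0_{00}=\tfrac38-x_1,\qquad p^0_{10}=\tfrac18+x_2,\qquad p^0_{01}=\tfrac18-x_2 .$$

Let $\xi(w)=1$ if $D=Y$ and $\xi(w)=-1$ otherwise. Define $p^1_w(u)=p^0_w(u+\tau\xi(w))$. These probabilities sum to one, and all nuisance values lie in $[1/8,7/8]$. By translation invariance, the coupling (4) is valid with $\delta_j=\tau\xi_j$ for $j\in\mathcal O$, where $\xi_j=\xi(W_j)$.

Let $f(x_1,x_2)$ be the conditional treatment effect. For $|x_1|,|x_2|\le1/16$,

$$\partial_1\partial_2f=\frac{p_{11}-p_{10}}{m^3}+\frac{p_{00}-p_{01}}{(1-m)^3}\ge\frac14 .$$

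We have $\bar\theta^1=\mathbb Ef(\frac1{16}\cos(u+2\tau),\frac1{16}\sin u)$. By symmetry in $x_2$, its derivative at $\tau=0$ is

$$-2\,\mathbb E\big[x_2\{\partial_1f(x_1,x_2)-\partial_1f(x_1,0)\}\big]\le-\tfrac12\mathbb Ex_2^2<0 .$$

The gap is therefore of order $\tau$ for small $\tau$.

**Interpolation weights.** Let $h=\lfloor n/(8R^2)\rfloor\ge n/(16R^2)$, and put $s_k=h(2k-1)^2\le n/2$ for $1\le k\le R$. Let $\mu_k$ be the Lagrange weights satisfying $\sum_k\mu_kP(s_k)=P(0)$ for every polynomial $P$ of degree less than $R$. Then

$$|\mu_k|=\prod_{l\ne k}\frac{(2l-1)^2}{|(2l-1)^2-(2k-1)^2|}=\frac{((2R-1)!!)^2}{(2k-1)\,4^{R-1}(R-k)!\,(R+k-1)!}\le\frac{|\mu_1|}{2k-1}.$$

Wallis's product gives $|\mu_1|\le4/\pi$.

**The learner.** Given a list $S'$, let $z_l$ be the value of $\xi$ at the state of cell $l$, with $z_l=0$ for an empty cell. Let the $J_B$ be independent real standard Gaussians and put

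$$F_j(S')=\sum_{k=1}^R\lambda_k\sum_{A\not\ni j,\ |A|=s_k}J_{A\cup\{j\}}\,z_A,\qquad\lambda_k^2\binom{n-1}{s_k}=\frac{\sigma^2}{3(2k-1)^2}.$$

On cell $j$ the learner returns the nuisance values of $p^0(u_j+F_j(S'))$. Since $\binom n{s_k}\le2\binom{n-1}{s_k}$, the variance of $F_j$ is at most $\sigma^2$ for lists of at most $n$ records. The errors are $O(\tau+|F_j|)$. The moment conditions hold when $\sigma$ is a small constant multiple of $\varepsilon$ and $\tau\le\sigma$.

**The shift.** On $\mathcal E$, add $\kappa_k\xi_B$ to $J_B$ for each $B\subseteq\mathcal O$ of size $s_k+1$, where $\kappa_k$ is defined by

$$\lambda_k\kappa_k\binom{n-1}{s_k}=\tau\mu_k .$$

Cells outside $\mathcal O$ are unaffected. For $j\in\mathcal O$, the value $F_j(S')$ increases by $\tau\xi_j\sum_k\mu_kP(s_k)$. Here $P(s)$ is the average of $\prod_{l\in A}z_l\xi_l$ over the $s$-subsets $A$ of $\mathcal O\setminus\{j\}$.

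If $S'$ is within $r$ edits of $S$, then $y_l=z_l\xi_l-1$ is nonzero for at most $2r$ cells of $\mathcal O$. Expanding the product gives

$$P(s)=\sum_{C\subseteq\mathcal O\setminus\{j\}}y_C\binom s{|C|}\Big/\binom{n-1}{|C|}.$$

This is a polynomial in $s$ of degree at most $2r<R$, with $P(0)=1$. Hence $F_j(S')$ increases by exactly $\delta_j$ for every permitted $S'$. The squared norm of the shift is

$$\sum_k\kappa_k^2\binom n{s_k+1}=\frac{\tau^2}{\sigma^2}\sum_k3(2k-1)^2\mu_k^2\,\frac n{s_k+1}\le\frac{6n\tau^2}{h\sigma^2}\le\frac{96R^2\tau^2}{\sigma^2}.$$

Take $\tau=c_\gamma\sigma/R$ and couple the seeds as in Proposition 1. Lemma 1 gives a lower bound of order $\varepsilon/(r+1)$. ∎

### B.2 The upper bound

Let $k=\lfloor\min\{r-1,\ c_\gamma/\varepsilon,\ n^{1/4}\}\rfloor$. If $k<1$ or $n<256$, the plug-in estimator has the claimed rate. Assume otherwise, so that $k^3\le n/4$.

**The estimator.** For a label vector $w$, let $S(w)$ be the list with the observed covariates and labels $w$. Its leave-one-out estimate is

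$$H(w)=\frac1n\sum_i\psi\big(X_i,w_i;\ \mathcal A(S(w)_{-i})\big).$$

Let $W$ be the observed label vector. Let $p_i$ be the true label law at $X_i$, and let $q_i$ be the label law implied there by $\mathcal A(S_{-i})$. Write $E_i$ and $E_i^q$ for averaging over the $i$th label under $p_i$ and $q_i$. In $E_i^q$, the law $q_i$ is held at its observed value. Define the polynomial

$$G_H(z)=\Big[\prod_i\big(z+(1-z)E_i^q\big)H\Big](W).$$

For $z\in[0,1]$, this is the bootstrap mean of $H$ when each label is redrawn with probability $1-z$.

Define a polynomial $Q$ of degree $k$, with $Q(0)=1$, by

$$Q(4\sin^2\alpha)=\frac{\sin((2k+1)\alpha)}{(2k+1)\sin\alpha}=\frac1{2k+1}\sum_{j=-k}^k\cos(2j\alpha).\tag{10}$$

Let $\Lambda$ be the linear functional on polynomials with $\Lambda(z^a)=Q(a/n)$. The estimator is $\hat\theta=\Lambda G_H$.

For $l\le a$, put $\rho_l(a)=\Lambda(z^{a-l}(1-z)^l)$. Up to sign, this is an $l$th finite difference of $Q$, so it vanishes for $l>k$. Consequently

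$$\hat\theta=\sum_{|C|\le k}\rho_{|C|}(|C|)\Big[\prod_{i\in C}(E_i^q-1)H\Big](W).$$

Each fit involves at most $k$ relabelings and one deletion, so this is an $r$-edit procedure.

**Lemma 3.** *Put $\pi(0)=1$ and $\pi(a)=\min\{1,k^{-1}\sqrt{n/a}\}$ for $a\ge1$. For $0\le l\le a\le n$,*

$$(na)^{l/2}|\rho_l(a)|\le2e^3\,l!\,(2k)^l\,\pi(a).$$

*Proof.* We may assume $a\ge1$ and $l\le k$. Let $x=a/n$, and let $\zeta\in\mathbb C$ satisfy $|\zeta-x|\le\sqrt x/k$. The square root $y$ of $\zeta$ with $\operatorname{Re}y\ge0$ satisfies $|y|\le\sqrt2$ and $|y-\sqrt x|\le1/k$. The derivative of $\arcsin$ is bounded by $\sqrt2$ on the disk of radius $1/\sqrt2$, so $\alpha=\arcsin(y/2)$ has $|\operatorname{Im}\alpha|\le1/k$.

The two expressions in (10) now give $|Q(\zeta)|\le e^2$ and $|Q(\zeta)|\le e^3/(k|y|)$. If $k\sqrt x\ge2$, then $|y|\ge\sqrt x/2$. In all cases $|Q(\zeta)|\le2e^3\pi(a)$.

By the mean value theorem for fin differences, $|\rho_l(a)|=n^{-l}|Q^{(l)}(x')|$ for some real $x'$ with

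$$|x'-x|\le l/n\le\sqrt{ak}/n\le\sqrt x/(2k).$$

Cauchy's estimate on the disk of radius $\sqrt x/(2k)$ about $x'$ proves the lemma. ∎

Condition on the covariates and the seed. For a function $f$ of the labels, let $f=\sum_Af_A$ be its Hoeffding decomposition under $\bigotimes_ip_i$, and let $\|\cdot\|$ be the corresponding $L^2$ norm. Put

$$\chi_i^2=\sum_w\frac{(q_i(w)-p_i(w))^2}{p_i(w)},\qquad\chi^2=\frac1n\sum_i\chi_i^2,\qquad\mathcal G=\{\chi\le1/(4k)\}.$$

**Lemma 4.** *However $q$ depends on $W$,*

$$\|\mathbf 1_{\mathcal G}\,\Lambda G_f\|\le4e^3\Big(\sum_A\pi(|A|)^2\|f_A\|^2\Big)^{1/2}.$$

*Proof.* Let $V_C=\prod_{i\in C}(E_i^q-E_i)$. The function $f_A$ does not depend on labels outside $A$, and $E_if_A=0$ for $i\in A$. Therefore

$$G_{f_A}(z)=\sum_{C\subseteq A}z^{|A|-|C|}(1-z)^{|C|}\,V_Cf_A(W).$$

It follows that $\Lambda G_f=\sum_CV_CU_C(W)$, where $U_C=\sum_{A\supseteq C}\rho_{|C|}(|A|)f_A$. Let $E_C=\prod_{i\in C}E_i$. Cauchy–Schwarz gives $|V_CU_C|\le\chi_C(E_CU_C^2)^{1/2}$, and then

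$$\Big|\sum_{|C|=l}V_CU_C\Big|\le\Big(\frac{(n\chi^2)^l}{l!}\Big)^{1/2}R_l,\qquad R_l^2=\sum_{|C|=l}E_CU_C^2 .$$

This inequality holds pointwise, and $R_l$ does not involve $q$. By orthogonality,

$$\|R_l\|^2=\sum_{|A|\ge l}\binom{|A|}l\rho_l(|A|)^2\|f_A\|^2\le\frac1{l!}\sum_{|A|\ge l}|A|^l\rho_l(|A|)^2\|f_A\|^2 .$$

By Lemma 3, the terms with $|C|=l$ contribute at most $2e^32^{-l}(\sum_A\pi(|A|)^2\|f_A\|^2)^{1/2}$ to the norm on $\mathcal G$. Sum over $l$. ∎

Since $p_i\ge c^2$, Assumption 1 gives $\mathbb E\chi^2\lesssim\varepsilon^2$. Hence $\mathbb P(\mathcal G^c)\le\gamma/2$ when $c_\gamma$ is small. Use (8) to write $H=H^*+H^L+H^B$, where $H^*$ is the oracle average. We bound the three parts in turn.

*The oracle part.* Since $H^*$ is bounded and additive, $G_{H^*}$ is affine with bounded coefficients and equals $H^*(W)$ at $z=1$. By (10),

$$|\Lambda G_{H^*}-H^*(W)|\lesssim|1-Q(1/n)|\lesssim k^2/n\le n^{-1/2}.$$

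*The second-order part.* The fourth-moment condition gives $\mathbb E(H^B)^2\lesssim\varepsilon^4$. By Lemma 4, its contribution on $\mathcal G$ has $L^2$ norm $O(\varepsilon^2)$.

*The first-order part.* Write $H^L=n^{-1}\sum_iL_i$. The fit in $L_i$ omits record $i$, so $E_iL_i=0$. Thus $(L_i)_A=0$ unless $i\in A$, and

$$\|H^L_A\|^2\le\frac{|A|}{n^2}\sum_{i\in A}\|(L_i)_A\|^2 .$$

It follows that $\sum_A\pi(|A|)^2\|H^L_A\|^2\le(k^2n)^{-1}\sum_i\|L_i\|^2$, whose expectation is $O(\varepsilon^2/k^2)$.

Markov's inequality now bounds the risk by a constant times $n^{-1/2}+\varepsilon^2+\varepsilon/k$. Since $\varepsilon n^{-1/4}\le\varepsilon^2+n^{-1/2}$, the definition of $k$ gives the theorem. ∎

## C Proof of Theorem 3

### C.1 Upper bounds

The plug-in and weighting estimators give the bounds $\varepsilon_g$ and $\varepsilon_m$. For $\Gamma$, use the full-sample doubly robust estimator.

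For (a), we use the information argument of Russo and Zou (2016). Condition on $X_{1:n}$. Let $\zeta_i=1-D_i/m_0(X_i)$ and $\delta_i=(\hat g-g_0)(X_i)$, and put $U=\sum_i\zeta_i\delta_i/\|\delta\|_2$, with $0/0=0$. If $\hat g$ were independent of the treatments, Hoeffding's lemma would give $\mathbb E\exp(c^2U^2/4)\le\sqrt2$. The Donsker–Varadhan inequality, averaged over the covariates, therefore gives $\mathbb EU^2\lesssim I_g+1$. By Cauchy–Schwarz,

$$\mathbb E|\mathbb P_nL_g|\lesssim\varepsilon_g\sqrt{(I_g+1)/n}.$$

The same argument, conditionally on $(X_{1:n},D_{1:n})$, bounds $L_m$. Now apply (8).

Restriction (b) implies (a), because the seed is independent of the data.

For (c), Feldman and Vondrák (2018) prove the following bound. If $f_S$ takes values in $[0,1]$ and changes by at most $\beta$ in supremum norm when one record is replaced, then

$$\mathbb E\Big(\mathbb P_nf_S-\int f_S\,dP\Big)^2\le16\beta^2+2/n .$$

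Apply this, given the seed, to the rescaled score. Its population bias has mean absolute value $O(\varepsilon_m\varepsilon_g)$ by (8).

### C.2 Lower bounds

The constant learner gives $n^{-1/2}+\varepsilon_m\varepsilon_g$ in (a)–(c). In (d), both terms are at most $\min\{\varepsilon_m,\varepsilon_g\}$. We use (6) and (7) for the remaining term.

**(a)** Take $(v,u)=(a,b)$ and $\hat m=a_j$. Let $\sigma=\varepsilon_g/4$, and let the $N_j$ be independent standard Gaussians. In world 0 the outcome learner returns $b_j+\sigma N_j$. In world 1 it returns $T_{a_j,w}(b_j)+\sigma N_j$ on a cell in state $w$, and $b_j+\sigma N_j$ on an empty cell. All outputs are clipped to $[0,1]$. With shared noise, the fits coincide on $\mathcal E$.

Let $Q_S$ be the law of the unclipped output in world 1 given the sample, and let $Q_\varnothing$ be its law on the empty list. Then

$$I(\hat g;D_{1:n}\mid X_{1:n})\le I(\hat g;S)\le\mathbb E\,\mathrm{KL}(Q_S\|Q_\varnothing)\le\frac{n\tau^2}{2\sigma^2}.$$

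All constraints hold for $\tau=c_\gamma\min\{\varepsilon_m,\varepsilon_g,\varepsilon_g\sqrt{I_g/n}\}$. Exchanging the two learners, as in Section 4.5, gives the term involving $I_m$.

**(b)** We simulate the learner in world 1 by rejection sampling, as in Harsha et al. (2010). We may assume that $I_g$ exceeds a large constant, since otherwise its term is $O(n^{-1/2})$.

The seed contains $\lfloor e^{I_g}\rfloor-1$ independent draws from $Q_\varnothing$ and the uniform variables used to accept them. Let $f=dQ_S/dQ_\varnothing$. Accept each draw with probability $\min\{1,fe^{-I_g/2}\}$ and return the first accepted one. If none is accepted, return $(b_j)_j$. Given the seed, there are at most $e^{I_g}$ possible outputs.

Under $Q_S$, the variable $\log f$ is $N(t/2,t)$ for some $t\le n\tau^2/\sigma^2\le16c_\gamma^2I_g$. Hence $Q_S(f>e^{I_g/2})\le\eta$. An accepted draw has density proportional to $\min\{f,e^{I_g/2}\}$. Its law is thus within total variation distance $\eta$ of $Q_S$ and is dominated by $2Q_S$. The domination preserves Assumption 1.

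Each draw is accepted with probability at least $(1-\eta)e^{-I_g/2}$, so all are rejected with probability at most $\eta$. The coupling in (a) therefore loses at most $2\eta$. The term involving $I_m$ is symmetric.

**(c)** Use the learners in (a) with $\sigma=0$ and $\tau=c_\gamma\min\{\varepsilon_m,\varepsilon_g,\beta\}$. Replacing a record changes the output by at most $2\tau$. In world 0 this learner ignores the data and returns the true nuisance functions.

**(d)** Let $\tau=\min\{\varepsilon_m,\varepsilon_g\}/32$. Lemma 2 treats each label separately, so we may transport different coordinates for different labels. In world 1, let $a_j'$ be the transport of $a_j$ for label $0$, with $b_j$ fixed. Let $b_j'$ be the transport of $b_j$ for label $10$, with $a_j$ fixed. Label $11$ needs no transport. In world 0, put $(a_j',b_j')=(a_j,b_j)$.

The propensity class and the treated-outcome class consist of the functions that are constant on cells, with values in

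$$[a_j'-2\tau,\ a_j+2\tau]\qquad\text{and}\qquad[b_j'-2\tau,\ b_j+2\tau],$$

respectively. The control class is $\{1/2\}$. These classes are convex and contain the true functions. Their members lie in $[1/8,7/8]$ and are uniformly within $4\tau$ of the truth.

On a cell with no data for a given regression, break the tie by returning $a_j$ or $b_j$. Least squares then gives the following values.

| Contents of the cell | $\hat m$ | $\hat g(1,\cdot)$ |
|---|---|---|
| empty | $a_j$ | $b_j$ |
| one record, label $0$ | $a_j'-2\tau$ | $b_j$ |
| one record, label $10$ | $a_j+2\tau$ | $b_j'-2\tau$ |
| one record, label $11$ | $a_j+2\tau$ | $b_j+2\tau$ |

Under the coupling defined by these transports, the values agree in the two worlds on $\mathcal E$. Lemma 1 completes the proof. ∎

## D Proof of Theorem 4

Let $e_W$ be the unit vector of the label, and use the score $\psi(Z;q)=\varphi(q)+\langle\nabla\varphi(q),e_W-q\rangle$. Then

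$$\psi(Z;q)-\psi(Z;p)=\langle\nabla\varphi(q)-\nabla\varphi(p),\,e_W-p\rangle+O(\|q-p\|^2).$$

The first term is conditionally centered and of size $O(\|q-p\|)$. The argument of Appendix A.1 gives the upper bound, with the plug-in estimator for $r=0$.

For the lower bound, choose an affine map $\ell:[0,1]\to\mathcal C$ such that $f=\varphi\circ\ell$ is not affine. A constant learner and a two-point argument near a point where $f'\ne0$ give $n^{-1/2}$.

A function whose second differences on the grid of spacing $1/N$ are at most $t$ in absolute value lies within $tN^2/8$ of its chord on that grid. Since $f$ is continuous and not affine, for all large $N$ there is a grid point $u_*$ with

$$|f(u_*+1/N)+f(u_*-1/N)-2f(u_*)|\gtrsim N^{-2}.$$

Take $N=\lceil C/\varepsilon\rceil$ for a large constant $C$. Apply Section 4.2 with $p^0=\ell(u_*)$, $p^1=\ell(u_*+\operatorname{sign}(u-\frac12)/N)$ and the constant learner $\ell(u_*)$. This gives $\varepsilon^2$.

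Finally, $f'$ is not constant. So there is a smooth $\chi$, compactly supported in $(0,1)$, with $\int\chi=0$ and $\int\chi f'\ne0$. For small $t$, the maps $p^0=\ell(u)$ and $p^1=\ell(u+t\chi(u))$ form an $O(t)$-pair. Their gap is

$$\Big|t\int\chi f'+O(t^2)\Big|\asymp t .$$

Apply Proposition 1 with $\sigma=\varepsilon/4$ and $t=c_\gamma\varepsilon/\sqrt{r+1}$. The learner clips $u_j+F_j$ to $[0,1]$ and applies $\ell$, so its root-mean-squared error is at most $\sqrt2\,(\sigma+t\|\chi\|_\infty)\le\varepsilon$. Lemma 1 gives the remaining term. ∎
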